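\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sC}{\mathcal C}
\newcommand{\asC}{\overline{\mathcal C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Limits to the estimation of fractal curvatures\\ from pixel configuration counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The estimators of fractal curvatures proposed by Spodarev, Straka and Winter start from measurements on dilated digital images. We ask what can be achieved if these measurements are functions of the configuration counts in a window of $m^d$ pixels, the grid has a fixed orientation, and the dilation radii are at least the diameter of the window. For all $d,m\ge2$ we construct two fractals in $\R^d$ whose counts agree exactly at all such radii, for a sequence of pixel sizes tending to zero. Yet their fractal curvatures differ in every order $k\le d-2$, and their fractal Euler numbers differ by a factor of two. Thus no estimator based on these counts, linear or not, is consistent for both sets. In the plane, the least possible worst-case asymptotic error for the average fractal Euler number, relative to the average Minkowski content, is of exact order $1/m$. This order is attained by counting black rectangles of four sizes. We also give planar self-similar sets for which regression of the usual digital Euler number converges to an arbitrarily large multiple of the true value.
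\end{abstract}

\section{Introduction}

Fractals of equal dimension can often be told apart by the geometry of their parallel sets
\[
F_\eps:=\{x\in\R^d: d(x,F)\le\eps\},\qquad \eps>0 .
\]
For a set of dimension $s$, the limit of the rescaled volume $\eps^{s-d}\vol_d(F_\eps)$ is the Minkowski content. The corresponding limits for all the intrinsic volumes $C_0,\dots,C_d$ are Winter's \emph{fractal curvatures} $\sC_0(F),\dots,\sC_d(F)$ \cite{Wi}. The one of order $d-1$ is determined by the dimension and the Minkowski content, so the additional information lies in the orders $k\le d-2$. In the plane this leaves the \emph{fractal Euler number} $\sC_0(F)$.

Spodarev, Straka and Winter \cite{SSW} estimate these numbers from a binary image. They dilate the image by a range of radii, measure the intrinsic volumes of each dilated image, and apply a regression on the logarithmic scale. They prove consistency in a model where the measurement errors are centred random variables with bounded covariance matrices. It is natural to ask whether consistency also holds for the errors that digitization actually produces. One of their experiments gives reason for doubt. For the ``supergasket'' the estimated fractal Euler number is about $-16000$ instead of $-9388$, which they attribute to the acute angles in this set.

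The standard way to measure intrinsic volumes in an image is to add up contributions of small pixel neighbourhoods. The result then depends only on how often each configuration of $m\times\dots\times m$ pixels occurs. \emph{Linear} functions of these counts are known to be unreliable on polytopes. Kampf \cite{Ka} for $m=2$, and Svane \cite[Theorem 1.3]{Sv} for all $m$, showed that their worst-case asymptotic bias for $C_k$, $k\le d-2$, is at least $100\%$. Svane also constructed local algorithms which recover the Euler characteristic of planar convex sets whose angles are bounded below. Chazal, Cohen-Steiner, Lieutier and Thibert \cite{CCLT} proved that curvatures of parallel sets are stable under a lower bound on the $\mu$-reach. These results do not settle the question above. The estimators of \cite{SSW} are nonlinear and combine many radii, and a general fractal offers no control of angles or of the $\mu$-reach.

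Here we allow \emph{any} function of the configuration counts of all dilated images whose radius is at least the diameter of the window. We call such a function an \emph{$m$-local estimator}. The orientation of the grid is fixed throughout.

Our first result is an example. For all $d,m\ge2$ there are two sets $G,G'\subset\R^d$ whose fractal curvatures exist and differ in every order $k\le d-2$, with
\[
\sC_0(G')=2\,\sC_0(G)\ne0,
\]
but whose counts are \emph{identical} at all these radii whenever the pixel size is $1/N$ with $N$ coprime to $30$ (Theorem~\ref{thm:pair}). A second pair does the same for average fractal curvatures, for the pixel sizes $7^{-j}$ and almost every translation of the grid (Theorem~\ref{thm:pair2}). The sets are finite disjoint unions of self-similar carpets and boundaries of parallelepipeds. For small radii, the two pairs satisfy the geometric assumptions of the first and the second method of \cite{SSW}, respectively. Hence, with a fixed window, the consistency theorems of \cite{SSW} do not extend to true digitization errors, and no change of the weights or of the regression can repair this.

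Our second result determines the loss in the plane. Relative to the average Minkowski content, the least worst-case asymptotic error of an $m$-local estimator of the average fractal Euler number is of order $1/m$ (Theorem~\ref{thm:minimax}). The upper bound comes from an inequality, averaged over the radius, which holds at finite resolution for every compact planar set (Theorem~\ref{thm:upper}).

Testing local algorithms on thin polygons and prisms over them, and computing the counts through erosions, are ideas from \cite{Ka,Sv}. The new point in our construction is an exact cancellation between parallelepipeds of four shapes, which holds for all configurations and all radii at once. It uses the mirror symmetry of the digital ball to eliminate the irregular shape of that ball.

Section~\ref{sec:prelim} fixes the setting. The lower and upper bounds are proved in Section~\ref{sec:bounds}. In Section~\ref{sec:example} we compute the limit of the regression estimator for some self-similar sets with acute angles, and Section~\ref{sec:outlook} lists what remains open.

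\section{Fractal curvatures and digital images}\label{sec:prelim}

We write $a\lesssim b$ if $a\le cb$ with a constant $c$ that depends only on $d$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The closed ball with centre $x$ and radius $r$ is $B(x,r)$. Compact sets are assumed to be nonempty.

\paragraph{Total curvatures.}
The intrinsic volumes, or total curvatures, $C_0,\dots,C_d$ extend additively to polyconvex sets, that is, to finite unions of compact convex sets. Here $C_d$ is the volume and $C_0$ is the Euler characteristic. For a $d$-dimensional convex polytope $Y$, the Euler relation gives
\begin{equation}\label{eq:euler}
C_k(\partial Y)=\bigl(1-(-1)^{d-k}\bigr)C_k(Y).
\end{equation}
If $F\subset\R^2$ is any compact set, then for almost all $\eps$ the set $F_\eps$ is a Lipschitz manifold with boundary, its total curvatures are defined, and
\begin{equation}\label{eq:betti}
C_0(F_\eps)=b_0(\eps)-b_1(\eps),
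\end{equation}
see \cite{Fu,RZ}. Here $b_0(\eps)$ is the number of components of $F_\eps$, and $b_1(\eps)$ is the number of bounded components of its complement.

\paragraph{Fractal curvatures.}
Let $F\subset\R^d$ be compact with Minkowski dimension $s$. Its fractal curvatures and average fractal curvatures are
\[
\sC_k(F):=\operatorname*{ess\,lim}_{\eps\searrow0}\eps^{s-k}C_k(F_\eps),\qquad
\asC_k(F):=\lim_{t\searrow0}\frac1{|\log t|}\int_t^1\eps^{s-k}C_k(F_\eps)\frac{d\eps}\eps ,
\]
when these limits exist. The methods of \cite{SSW} use the following assumptions for $k=0,\dots,d$.
\begin{itemize}
\item[(A1)] $C_k(F_\eps)$ is defined for almost all $\eps$.
\item[(A2)] $C_k(F_\eps)$ is nonzero and of constant sign for small $\eps$.
\item[(A3)] $\sC_k(F)$ exists.
\item[(A3$'$)] $\eps^{s-k}C_k(F_\eps)$ is asymptotic to a bounded, multiplicatively periodic function, with a period that does not depend on $k$.
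\end{itemize}
The first method assumes (A1)--(A3). The second replaces (A3) by (A3$'$) and estimates $\asC_k(F)$. We have restricted (A2) to small radii, as is necessary already for the Sierpi\'nski carpet.

By Winter's theorem (\cite[Theorem 2.3.6 and Remark 4.1.5]{Wi}, restated in \cite[Section 2]{SSW}), a self-similar set with the open set condition and polyconvex parallel sets satisfies (A3) if it is non-arithmetic. If all its contraction ratios equal $h$, it satisfies (A3$'$) with period $h$.

\paragraph{Two carpets.}
Let $d\ge2$. Divide $[0,1]^d$ into $7^d$ congruent cubes and discard the central one. The homotheties onto the remaining cubes generate the \emph{arithmetic carpet}. If we first merge the $2^d$ cubes at one corner into a single cube of side $2/7$, we obtain the \emph{non-arithmetic carpet}. We denote either set by $S$. The open set condition holds, and the dimension solves $7^s=7^d-1$ or $7^s=7^d-1-2^d+2^s$, respectively. In both cases $d-1<s<d$.

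The set $S$ contains $\partial[0,1]^d$. Its complement in $[0,1]^d$ is a disjoint union of open axis-parallel cubes, the \emph{holes}, which have rational vertices and boundaries in $S$. Let $\nu(x)$ be the number of holes of side length greater than $x$. The renewal theorem (see \cite{La}) gives
\begin{equation}\label{eq:nu}
\nu(x)\asymp x^{-s},\qquad 0<x<1/7,
\end{equation}
and in the non-arithmetic case $x^s\nu(x)$ converges as $x\searrow0$.

\paragraph{Digital images and local estimators.}
Let $\delta>0$ be the pixel size. As in \cite{SSW}, the image of $F$ and its dilations are the sets of black pixels
\[
\tilde F:=\{z\in\delta\Z^d:(z+[0,\delta)^d)\cap F\ne\emptyset\},\qquad
\tilde F_\eps:=\tilde F+D_\eps,\qquad D_\eps:=\delta\Z^d\cap B(0,\eps).
\]
Let $m\ge2$ and $W:=\{0,\dots,m-1\}^d$. The \emph{$m$-histogram} of a finite set $I\subset\delta\Z^d$ consists of the numbers
\[
N_\xi(I):=\#\bigl\{z\in\delta\Z^d:\{w\in W:z+\delta w\in I\}=\xi\bigr\},\qquad\emptyset\ne\xi\subseteq W .
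\]
A radius is \emph{admissible} if $\eps\ge\sqrt d\,(m-1)\delta$, the diameter of $\delta W$. An \emph{$m$-local estimator} $T_\delta(F)$ is an arbitrary real function of $\delta$ and of the family of $m$-histograms of $\tilde F_\eps$, indexed by all admissible $\eps$.

The number of black pixels and the Euler numbers for the usual adjacencies are functions of the $2$-histogram. More generally, so is any sum of translation invariant contributions of $2\times\dots\times2$ neighbourhoods, and larger neighbourhoods only require a larger $m$. With measurements of this kind at admissible radii, both methods of \cite{SSW} are $m$-local estimators.

\section{Lower and upper bounds for local estimators}\label{sec:bounds}

\subsection{Two sets with the same histograms}

\begin{theorem}\label{thm:pair}
Let $d\ge2$. There are $s\in(d-1,d)$ and $c>0$ with the following property. For every $m\ge2$ there exist compact sets $G,G'\subset\R^d$ of Minkowski dimension $s$ which have polyconvex parallel sets, satisfy {\rm(A1)--(A3)}, and are such that:
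\begin{enumerate}
\item[(i)] if $\delta=1/N$ with $N\in\N$ coprime to $30$, then $\tilde G_\eps$ and $\tilde G'_\eps$ have the same $m$-histogram for every admissible $\eps$;
\item[(ii)] $C_k(G_\eps)=C_k(G'_\eps)$ for $k\in\{d-1,d\}$ and all $\eps>0$;
\item[(iii)] $\sC_0(G')=2\,\sC_0(G)\ne0$, and
\[
|\sC_k(G')-\sC_k(G)|\ge\frac cm\,\sC_d(G)>0,\qquad k=0,\dots,d-2 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:pair2}
Theorem~\ref{thm:pair} remains true, with other sets and another $s$, if {\rm(A3)} is replaced by {\rm(A3$'$)}, $\sC_k$ by $\asC_k$, and {\rm(i)} by:
\begin{enumerate}
\item[(i$'$)] for almost every $u\in\R^d$, all $\delta=7^{-j}$, $j\in\N$, and all admissible $\eps$, the dilated images of $G+u$ and $G'+u$ have the same $m$-histogram.
\end{enumerate}
\end{theorem}

We prove the two theorems together. Take for $S$ the non-arithmetic carpet in the first case and the arithmetic carpet in the second.

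\paragraph{The construction.}
Let $q:=60\cdot2^{\lceil\log_2m\rceil}$, so that $60m\le q<120m$. Put $\ell_p(x):=px_1+qx_2$. For $p\in\{4,-4,20,-20\}$ define
\[
\Lambda_p(x):=(\ell_5(x),\ell_p(x),x_3,\dots,x_d),\qquad A_p:=\Lambda_p^{-1}\circ\Theta,
\]
where $\Theta(y):=(qy_1,2qy_2,y_3,\dots,y_d)+(\sqrt2,\dots,\sqrt2)$. The group $\Lambda_p^{-1}\Z^d/\Z^d$ has order $|\det\Lambda_p|=q|5-p|$, which is $q$, $9q$, $15q$ or $25q$, respectively. These numbers have no prime factors other than $2$, $3$ and $5$.

A \emph{packet of type $p$} is a family of $q|5-p|$ affine maps $A_p+t$, where $t$ runs through a system of representatives of this group. Take five packets of each of the types $4$ and $-4$, and one packet of each of the types $20$ and $-20$. Call the maps of types $4$ and $-20$ \emph{positive} and the others \emph{negative}. There are $5q+25q=30q$ positive maps and $45q+15q=60q$ negative maps. Choose the representatives so that the $90q$ images of $[0,1]^d$ are pairwise disjoint, and let $\Pi$ be their union. Set
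\[
G:=\bigcup_{A\text{ pos.}}A(S)\ \cup\bigcup_{A\text{ neg.}}A(\partial[0,1]^d),\qquad
G':=\bigcup_{A\text{ neg.}}A(S)\ \cup\bigcup_{A\text{ pos.}}A(\partial[0,1]^d).
\]
Both sets contain $\partial\Pi$. They arise from $\Pi$ by removing disjoint open parallelepipeds, which we again call holes.

For a function $\varphi$ on open parallelepipeds and an open cube $H$, put
\[
[\varphi](H):=\sum_{A\text{ pos.}}\varphi(AH)-\sum_{A\text{ neg.}}\varphi(AH).
\]
If $\varphi$ vanishes on sufficiently small sets, then
\begin{equation}\label{eq:diff}
\sum_{X\text{ hole of }G}\varphi(X)-\sum_{X\text{ hole of }G'}\varphi(X)
=\sum_{H\text{ hole of }S}[\varphi](H)-[\varphi]\bigl((0,1)^d\bigr).
\end{equation}

\paragraph{Reduction to lattice point counts.}
Fix $\delta$ and an admissible radius $\eps$. For $\emptyset\ne B\subseteq W$ let
\[
K_B:=\delta B+D_\eps+[0,\delta)^d,\qquad
\varphi_B(X):=\#\{z\in\delta\Z^d:z+K_B\subset X\}.
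\]

\begin{lemma}\label{lem:hit}
Suppose that, for every nonempty $B\subseteq W$, the sums of $\varphi_B$ over the holes of $G+u$ and over the holes of $G'+u$ are equal. Then the dilated images of these two sets have the same $m$-histogram.
\end{lemma}

\begin{proof}
The set $z+\delta B$ meets $\tilde F_\eps$ if and only if $z+K_B$ meets $F$. Hence
\[
h_B(F):=\#\{z\in\delta\Z^d:(z+K_B)\cap F\ne\emptyset\}=\sum_{\xi\cap B\ne\emptyset}N_\xi(\tilde F_\eps).
\]
With $h_\emptyset:=0$ we have $\sum_{\emptyset\ne\xi\subseteq B}N_\xi=h_W-h_{W\setminus B}$. So the numbers $h_B$ determine the histogram by M\"obius inversion.

The set $D_\eps+[0,\delta)^d$ is connected. Since $\eps$ is admissible, each of its translates by $\delta b$, $b\in W$, contains the origin. Thus $K_B$ is connected. A connected set avoids $G+u$ exactly when it avoids $\Pi+u$ or lies in a single hole. Therefore $h_B(G+u)$ equals $h_B(\Pi+u)$ minus the sum of $\varphi_B$ over the holes, and the same holds for $G'+u$.
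\end{proof}

Fix $B$ and put $K:=\delta^{-1}K_B$. For a linear form $\ell$, let $w(\ell):=\sup_K\ell-\inf_K\ell$, and write $w_p:=w(\ell_p)$. The function $w$ is a seminorm. It takes integer values on forms with integer coefficients, because $K$ is a union of unit lattice cubes.

\begin{lemma}\label{lem:width}
We have $5w_4+w_{-20}=5w_{-4}+w_{20}$, and $w_p\le2w_5$ for $|p|\le20$.
\end{lemma}

\begin{proof}
Widths add under Minkowski addition. The widths of $D_\eps$ and of $[0,1)^d$ with respect to $\ell_p$ are even in $p$, by reflection in the first coordinate. So only $B$ contributes to $w_p-w_{-p}$.

Let $|p|\le20$. Since $q>20(m-1)$, the maximum of $\ell_p$ on $B$ is attained among the points with the largest second coordinate, and the minimum among those with the smallest. Within these two layers, the extremal points depend only on the sign of $p$. Hence $w_p-w_{-p}$ is proportional to $p$ for $0<p\le20$. This proves the identity.

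Let $R:=\lfloor\eps/\delta\rfloor\ge m-1$. Then $w(x_1)\le2R+m\le2(2R+1)\le2w(x_2)$. It follows that
\[
w_5\ge q\,w(x_2)-5w(x_1)\ge25\,w(x_1),
\]
and so $w_p\le w_5+|p-5|\,w(x_1)\le2w_5$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:pair} and~\ref{thm:pair2}]
\emph{Step 1: the histograms.}
Let $\delta=1/N$ with $N$ coprime to $30$. For Theorem~\ref{thm:pair} take $u=0$, and for Theorem~\ref{thm:pair2} take $N=7^j$. Put $\varphi(X):=\varphi_B(X+u)$. Let $H$ be a hole of $S$ or the cube $(0,1)^d$, and let $\rho$ be its side length. By \eqref{eq:diff} and Lemma~\ref{lem:hit}, it suffices to show that $[\varphi](H)=0$.

The sum of $\varphi(AH)$ over a packet of type $p$ is the number of pairs $(z,t)$, with $z\in\Z^d$ and $t$ one of the representatives, such that
\[
z-Nt+K\subset N(A_pH+u).
\]
Multiplication by $-N$ is an automorphism of $\Lambda_p^{-1}\Z^d/\Z^d$. Hence $z-Nt$ runs through $\Lambda_p^{-1}\Z^d$ exactly once. Applying $\Lambda_p$, we see that the sum equals
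\[
\#\{y\in\Z^d:y+\Lambda_pK\subset J_1\times\dots\times J_d\},\qquad
J_1\times\dots\times J_d:=N(\Theta H+\Lambda_pu).
\]
The $J_i$ are open intervals, with $|J_1|=Nq\rho$ and $|J_2|=2Nq\rho$. Only $J_2$ can depend on $p$, through the shift $N\ell_p(u)$.

No endpoint of any $J_i$ is an integer. For $u=0$ this holds because the endpoints are irrational. In the second case it holds for all $j$, $p$ and $H$ once $u$ avoids a countable union of hyperplanes. With $n_i:=\#(J_i\cap\Z)$, the sum over the packet is therefore
\begin{equation}\label{eq:packet}
P\cdot(n_2-w_p)_+,\qquad\text{where}\quad P:=(n_1-w_5)_+\prod_{i=3}^d\bigl(n_i-w(x_i)\bigr)_+ .
\end{equation}
The factor $P$ does not depend on $p$, and we may assume $P>0$. Then $|J_1|>w_5$ and $|J_2|>2w_5$. Thus $n_2\ge2w_5\ge w_p$ by Lemma~\ref{lem:width}, and $(n_2-w_p)_+=n_2-w_p$.

The number $n_2$ does not depend on $p$ either. This is clear for $u=0$. For the arithmetic carpet, $Nq\rho>w_5\ge q$ shows that $N\rho$, a power of $7$, is an integer. So $n_2=2Nq\rho$ for every $p$. Now Lemma~\ref{lem:width} gives
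\[
[\varphi](H)=P\bigl(5(n_2-w_4)+(n_2-w_{-20})-5(n_2-w_{-4})-(n_2-w_{20})\bigr)=0 .
\]
This proves (i) and (i$'$).

\emph{Step 2: the total curvatures.}
For a hole $X$ let $X^\eps:=\{x\in X:d(x,\partial X)>\eps\}$, and put $\psi_k(X):=C_k(\overline{X^\eps})$. The set $G_\eps$ is obtained from $\Pi_\eps$ by removing the finitely many nonempty open polytopes $X^\eps$, whose closures are disjoint. So $G_\eps$ is polyconvex. Additivity and \eqref{eq:euler} give
\begin{equation}\label{eq:curv}
C_k(G_\eps)=C_k(\Pi_\eps)-(-1)^{d-k}\sum_{X\text{ hole of }G}\psi_k(X).
\end{equation}
The same argument applies to $G'$ and to each single carpet $A_p(S)$.

Let $H$ have side length $\rho$, and write $|\ell_p|=\sqrt{p^2+q^2}$. The set $A_pH$ is the product of a parallelogram and a $(d-2)$-cube of side $\rho$. The parallelogram is the intersection of two strips of widths $q\rho/|\ell_5|\in(\rho/2,\rho)$ and $2q\rho/|\ell_p|\in(\rho,2\rho)$. The sine of the angle between them is
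\[
\gamma_p=\frac{q|5-p|}{|\ell_5|\,|\ell_p|}.
\]
Thus $(A_pH)^\eps$ is nonempty exactly when $\rho>2\kappa\eps$, where $\kappa:=|\ell_5|/q\in(1,2)$ does not depend on $p$. In that case put $\alpha:=q\rho/|\ell_5|-2\eps$ and $\beta_p:=2q\rho/|\ell_p|-2\eps$. The eroded parallelogram has the intrinsic volumes
\[
V_0=1,\qquad V_1=(\alpha+\beta_p)/\gamma_p,\qquad V_2=\alpha\beta_p/\gamma_p .
\]
By the product formula for intrinsic volumes,
\[
\psi_k(A_pH)=\sum_{i=0}^2V_i\binom{d-2}{k-i}(\rho-2\eps)^{k-i}.
\]
Summation over a packet multiplies this by $q|5-p|$. The terms with $i=1,2$ then become even in $p$, so they cancel in $[\psi_k](H)$. What remains is
\[
[\psi_k](H)=-30q\binom{d-2}k(\rho-2\eps)^k\,\mathbf 1\{\rho>2\kappa\eps\}.
\]
For $k\ge d-1$ this is zero, which proves (ii). For $k\le d-2$ and small $\eps$, we obtain from \eqref{eq:diff}, \eqref{eq:curv} and \eqref{eq:nu} that
\begin{equation}\label{eq:gap}
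(-1)^{d-k}\bigl(C_k(G_\eps)-C_k(G'_\eps)\bigr)\ge30q\bigl(\eps^k\nu(4\eps)-1\bigr)\gtrsim q\,\eps^{k-s}.
\end{equation}

\emph{Step 3: the limits.}
An affine conjugate of a homothety is a homothety with the same ratio. Hence $A_p(S)$ is self-similar, has the same ratios as $S$, and satisfies the open set condition. Winter's theorem applies to it.

If $\rho>8\eps$, then $(A_pH)^\eps$ contains a ball of radius $\eps$. By \eqref{eq:curv} and \eqref{eq:nu}, this gives
\[
(-1)^{d-k-1}C_k\bigl(A_p(S)_\eps\bigr)\gtrsim\eps^{k-s}
\]
for $k\le d-1$ and small $\eps$. For the volume, note that $\vol_d(A_pH)=2q\rho^d/|5-p|$, and that the proportion of $A_pH$ within distance $\eps$ of its boundary is of order $\min\{1,\eps/\rho\}$. The part of $A_p(S)_\eps$ outside $A_p([0,1]^d)$ has volume $O(\eps)$. Since $d-1<s<d$, it follows from \eqref{eq:nu} that, for small $\eps$,
\begin{equation}\label{eq:vol}
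\vol_d\bigl(A_p(S)_\eps\bigr)\asymp q\sum_H\rho^d\min\{1,\eps/\rho\}\asymp q\,\eps^{d-s}.
\end{equation}

For small $\eps$ the parallel sets of the $90q$ pieces are disjoint. The pieces $A(\partial[0,1]^d)$ contribute $O(1)$ to $C_k$ for $k<d$, and $O(\eps)$ to $C_d$. Both contributions are $o(\eps^{k-s})$. Hence $G$ and $G'$ have dimension $s$ and satisfy (A1), (A2), and (A3) or (A3$'$), respectively.

By \eqref{eq:vol} we have $\asC_d(G)\asymp q^2$, and by \eqref{eq:gap} we have $|\asC_k(G)-\asC_k(G')|\gtrsim q$ for $k\le d-2$. As $q\asymp m$, the inequality in (iii) follows. Finally, $C_0(A_p(S)_\eps)=1-(-1)^d\nu(2\kappa\eps)$ does not depend on $p$, and $G'$ contains twice as many carpets as $G$. So $\asC_0(G')=2\asC_0(G)\ne0$. Under (A3) the averages are the ordinary limits.
\end{proof}

\begin{remark}
Special pixel sizes are needed only for exact equality of the histograms. Let $\delta>0$ be arbitrary, put $N=1/\delta$, and let $u$ be uniformly distributed in $[0,\delta)^d$. The expected sum over a packet is then \eqref{eq:packet} with each $n_i$ replaced by $|J_i|$, and the same cancellation occurs. So, for both pairs, the \emph{expected} histograms agree for every $\delta$ and every admissible $\eps$.
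\end{remark}

\subsection{Preliminary results on distance functions}

From now on $d=2$. Let $F\subset\R^2$ be compact, let $r>0$, and put
\[
f:=d(\cdot,F),\qquad U_\eps:=\{f>\eps\},\qquad V:=\vol_2(F_r).
\]
A maximal $r$-separated subset of $F$ has $\lesssim V/r^2$ points. Hence $F_{4r}$ is covered by $\lesssim V/r^2$ squares of side $r$. Also $b_0(r/2)\lesssim V/r^2$.

For each $x_0\in\R^2$, the function $|x-x_0|^2-f(x)^2$ is a maximum of affine functions and is therefore convex. In particular, if $f(y),f(y')\ge\mu>0$, then $f^2\ge\mu^2-|y-y'|^2/4$ on the segment $[y,y']$, and so
\begin{equation}\label{eq:segment}
f\ge\mu-\frac{|y-y'|^2}{4\mu}\qquad\text{on }[y,y'].
\end{equation}

The first lemma says that the places where $f$ cannot increase quickly occupy no more room than a curve of length $V/r$.

\begin{lemma}\label{lem:cover}
For $0<\sigma\le r/10$, the set
\[
P_\sigma:=\{x:\ r/2\le f(x)\le3r,\ \ f\le f(x)+\sigma/2\text{ on }B(x,\sigma)\}
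\]
is covered by $\lesssim V/(r\sigma)$ discs of radius $\sigma$.
\end{lemma}

\begin{proof}
Let $Q$ be an axis-parallel square of side $r$ and centre $x_0$ which meets $F_{3r}$. It suffices to cover $P_\sigma\cap Q$ by $\lesssim r/\sigma$ discs. The convex function $g(x):=|x-x_0|^2-f(x)^2$ has Lipschitz constant $\lesssim r$ on the concentric square of side $3r$. Put
\[
\Delta(y):=\sum_{i=1}^2\bigl(g(y+3\sigma e_i)+g(y-3\sigma e_i)-2g(y)\bigr)\ge0 .
\]
Sum $\Delta(y)$ over the points of $\sigma\Z^2$ in the concentric square of side $2r$. Along each of the $\lesssim r/\sigma$ rows and columns, the second differences telescope to six first differences, each $\lesssim r\sigma$ in absolute value. So the total is $\lesssim r^2$.

Let $x\in P_\sigma\cap Q$, and let $e$ be the unit vector from $x$ towards a nearest point of $F$. Then $f(x+\sigma e)=f(x)-\sigma$ and $f(x-\sigma e)\le f(x)+\sigma/2$. Therefore
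\[
g(x+\sigma e)+g(x-\sigma e)-2g(x)\ge\sigma f(x)\ge r\sigma/2 .
\]
Let $y$ be a point of $\sigma\Z^2$ nearest to $x$, and subtract from $g$ a supporting affine function at $y$. The resulting function is nonnegative and convex, and it is at most $\Delta(y)$ at the four points $y\pm3\sigma e_i$. Their convex hull contains $B(x,\sigma)$, so $\Delta(y)\ge r\sigma/4$. Only $\lesssim r/\sigma$ points $y$ can occur in this way, and the discs $B(y,\sigma)$ cover $P_\sigma\cap Q$.
\end{proof}

Let $b_1^t(\eps)$ be the number of bounded components of $U_{\eps-t}$ which meet $U_{\eps+t}$. The next lemma shows that holes which are sensitive to small changes of the radius are rare. Its exponent $1/2$ is familiar from the results of Fu \cite{Fu} and of Rataj and Zaj\'\i\v cek \cite{RZa} on critical values of $f$. A bound for the integral of $b_1$, with explicit constants, is due to Guillaume \cite{Gu}. The intervals in the proof are the bars of persistent homology, formed by the elder rule \cite{EH}.

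\begin{lemma}\label{lem:holes}
We have $\int_r^{2r}b_1(\eps)\,d\eps\lesssim V/r$. If $0<t\le r/200$, then $b_1^t(\eps)\le\min\{b_1(\eps),b_1(\eps+t)\}$ for $\eps\in[r,2r]$, and
\[
\int_r^{2r}\bigl(b_1(\eps)+b_1(\eps+t)-2b_1^t(\eps)\bigr)\,d\eps\lesssim\sqrt{\frac tr}\;\frac Vr .
\]
\end{lemma}

\begin{proof}
Order the points of the plane by the value of $f$, breaking ties lexicographically. Each bounded component of each $U_\eps$ has a greatest point, its \emph{summit}. For a summit $y$, consider the set of all $\eps>0$ such that $y$ is the summit of a bounded component of $U_\eps$. This set is a nondegenerate interval with right endpoint $f(y)$. In particular, there are only countably many summits. Let $I_y$ be the intersection of this interval with $[r/2,5r/2]$. For the radii under consideration,
\[
b_1(\eps)=\#\{y:\eps\in I_y\},\qquad b_1^t(\eps)=\#\{y:[\eps-t,\eps+t]\subset I_y\}.
\]
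This gives the pointwise inequality. Put $\omega(\tau):=\#\{y:|I_y|>\tau\}$. The first integral in the lemma is at most $\int_0^{2r}\omega(\tau)\,d\tau$. The second is at most
\[
2\sum_y\min\{2t,|I_y|\}=2\int_0^{2t}\omega(\tau)\,d\tau .
\]
As $\omega$ is nonincreasing, it suffices to show that $\omega(\tau)\lesssim V/(r\sigma)$ for $\tau\le r/100$, where $\sigma:=\sqrt{r\tau}$.

Suppose that $|I_y|>\tau$ and $f(y)\le3r$. Choose $\eps\in I_y$ with $\eps<f(y)-\tau$. If some $y'\in B(y,\sigma)$ were greater than $y$, then \eqref{eq:segment} would give $f\ge f(y)-\tau/2>\eps$ on $[y,y']$. Then $y$ would not be the summit of its component of $U_\eps$. So $y$ is the greatest point of $B(y,\sigma)$. Summits of this kind lie in $P_\sigma$ and are $\sigma$-separated, and Lemma~\ref{lem:cover} bounds their number.

The summits with $I_y\ne\emptyset$ and $f(y)>3r$ lie in distinct bounded components of $U_{5r/2}$. Each of these components contains an open disc of radius $r/2$ centred at a point where $f=3r$. These discs are disjoint and lie in $F_{4r}$, so there are $\lesssim V/r^2$ of them.
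\end{proof}

\subsection{Asymptotics of a rectangle algorithm}

For a finite set $I\subset\delta\Z^2$, let $R_{a,b}(I)$ be the number of rectangles of $a\times b$ pixels contained in $I$. Define
\begin{equation}\label{eq:En}
E_n(I):=\frac1{n^2}\bigl(R_{n,n}(I)-R_{2n,n}(I)-R_{n,2n}(I)+R_{2n,2n}(I)\bigr).
\end{equation}
This is a linear function of the $m$-histogram whenever $m\ge2n$. For $n=1$ it is the classical formula for the Euler number: $E_1(I)$ is the number of $4$-connected black components minus the number of finite $8$-connected white components \cite{KR}.

\begin{theorem}\label{thm:upper}
There are absolute constants $n_0$ and $c_0$ such that, for every compact set $F\subset\R^2$, all $n\ge n_0$, all $\delta>0$ and all $r\ge n^2\delta$,
\[
\frac1r\int_r^{2r}\bigl|E_n(\tilde F_\eps)-C_0(F_\eps)\bigr|\,d\eps\le\frac{c_0}n\,\frac{\vol_2(F_r)}{r^2}.
\]
\end{theorem}

\begin{proof}
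Put $\lambda:=n\delta$, so that $\lambda\le r/n$ and $\lambda^2\le r\delta$. Let $\eps\in[r,2r]$ and let $n$ be large. For every pixel $z$,
\begin{equation}\label{eq:sandwich}
f(z)\le\eps-2\delta\ \Longrightarrow\ z\in\tilde F_\eps\ \Longrightarrow\ f(z)\le\eps+2\delta .
\end{equation}

Partition $\delta\Z^2$ into a grid of $n\times n$ blocks. The \emph{cell} of a block is the closed square of side $\lambda$ formed by the squares $z+[0,\delta]^2$ with $z$ in the block. Call the cell black if its block is contained in $\tilde F_\eps$, and white otherwise. Let $\hat b_0$ be the number of $4$-connected components of black cells, and let $\hat b_1$ be the number of finite $8$-connected components of white cells. By the classical formula, $E_n(\tilde F_\eps)$ is the average of $\hat b_0-\hat b_1$ over the $n^2$ possible partitions. So it suffices to prove the bound for $\hat b_0-\hat b_1$ and one fixed partition.

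For a cell $Z$ put $\Phi(Z):=\max_Zf$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:colour}
\Phi(Z)\le\eps+4\delta\ \text{ if $Z$ is black},\qquad\Phi(Z)>\eps-2\delta\ \text{ if $Z$ is white}.
\end{equation}
Since cells are closed, the cells that meet a connected set form a $4$-connected family.

\emph{Step 1: critical cells.}
Let $c_1:=5004$. Call a cell \emph{critical} for $\eps$ if it contains a point $x$ with
\[
f(x)\ge\eps-c_1\delta\qquad\text{and}\qquad f\le\eps+c_1\delta\ \text{ on }B(x,\lambda).
\]
Let $\zeta(\eps)$ be the number of critical cells. For large $n$, every such point $x$ lies in $P_\lambda$. By Lemma~\ref{lem:cover}, only $\lesssim V/(r\lambda)$ cells are critical for some $\eps\in[r,2r]$. If two points in the same quarter of a cell satisfy the condition for $\eps$ and for $\eps'$, respectively, then $|\eps-\eps'|\le2c_1\delta$. So each cell is critical for a set of radii of measure at most $8c_1\delta$. Hence
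\begin{equation}\label{eq:zeta}
\int_r^{2r}\zeta(\eps)\,d\eps\lesssim\frac{\delta V}{r\lambda}=\frac V{nr}.
\end{equation}

\emph{Step 2: white components.}
Let $t:=7\delta$. We claim that
\begin{equation}\label{eq:white}
b_1^t(\eps)\le\hat b_1\le b_1(\eps+t)+\zeta(\eps).
\end{equation}
Every white cell contains a point with $f>\eps-2\delta$. Two such points in equal or adjacent cells are at distance at most $2\sqrt2\lambda$. By \eqref{eq:segment}, we have $f\ge\eps-2\delta-4\lambda^2/r>\eps-t$ on the segment between them. So, for a given white component, all such points lie in one component of $U_{\eps-t}$. Every cell that meets $U_{\eps+t}$ is white. Therefore the components counted by $b_1^t(\eps)$ give rise to distinct finite white components. This is the first inequality.

The cells that meet one component of $U_{\eps+t}$ belong to one white component, which is infinite if the component of $U_{\eps+t}$ is unbounded. So at most $b_1(\eps+t)$ finite white components meet $U_{\eps+t}$. Now let $Z$ be a cell of a white component which does not meet $U_{\eps+t}$. Each of the eight neighbours of $Z$ is black or belongs to the same component. Thus $f\le\eps+t$ on all nine cells, while $\Phi(Z)>\eps-2\delta$. So $Z$ is critical, and \eqref{eq:white} follows.

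\emph{Step 3: black components.}
We claim that
\begin{equation}\label{eq:black}
b_0(\eps+4\delta)\le\hat b_0\le b_0(\eps-2\lambda)+\zeta(\eps).
\end{equation}
By \eqref{eq:colour}, the cells that meet $F_{\eps-2\lambda}$ are black, and all black cells lie in $F_{\eps+4\delta}$. Each component of $F_{\eps+4\delta}$ contains a point of $F$, which gives the first inequality. Also, at most $b_0(\eps-2\lambda)$ black components meet $F_{\eps-2\lambda}$. It remains to find a critical cell in any other black component.

In such a component choose a cell $Z$ with minimal $\Phi(Z)$, and choose $x\in Z$ with $f(x)=\Phi(Z)$. Then $\eps-2\lambda<f(x)\le\eps+4\delta$. Each of the four cells $Z\pm\lambda e_i$ is white or lies in the same component. Hence
\[
\Phi(Z\pm\lambda e_i)\ge\Phi(Z)-6\delta .
\]
On $B(x,10\lambda)$ we have $f\ge r/4>10\lambda$. There the function $h(y):=(f(y)^2-|y-x|^2)^{1/2}$ is the square root of a positive concave function, so it is concave. It satisfies
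\[
0\le f-h\le\frac{100\lambda^2}{r/4}\le400\delta .
\]
Since $Z$ is convex, $g(v):=\max_{Z+v}h$ is concave for $|v|\le8\lambda$. Moreover $g(\pm\lambda e_i)\ge g(0)-406\delta$. So both coordinates of a supergradient of $g$ at $0$ are at most $406\delta/\lambda$ in absolute value. It follows that
\begin{equation}\label{eq:flat}
f(x+v)\le g(v)+400\delta\le f(x)+5000\delta,\qquad|v|\le8\lambda .
\end{equation}

Move from $x$ a distance $2\lambda$ towards a nearest point of $F$, arriving at $x'$. A cell containing $x'$ has $\Phi\le f(x)-2\lambda+\sqrt2\lambda<\Phi(Z)$, so it does not belong to our component. Hence one of the cells meeting $[x,x']$ is white. That cell lies in $B(x,4\lambda)$, so \eqref{eq:colour} and \eqref{eq:flat} give $f(x)>\eps-5002\delta$. Together with \eqref{eq:flat} and $f(x)\le\eps+4\delta$, this shows that $Z$ is critical. This proves \eqref{eq:black}.

\emph{Step 4: integration.}
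The function $b_0$ is nonincreasing. By \eqref{eq:betti}, \eqref{eq:white} and \eqref{eq:black}, for almost all $\eps$,
\[
|\hat b_0-\hat b_1-C_0(F_\eps)|\le\bigl(b_0(\eps-2\lambda)-b_0(\eps+4\delta)\bigr)+\bigl(b_1(\eps)+b_1(\eps+t)-2b_1^t(\eps)\bigr)+2\zeta(\eps).
\]
Integrate over $[r,2r]$. The first term contributes at most $(2\lambda+4\delta)\,b_0(r/2)\lesssim V/(nr)$. By Lemma~\ref{lem:holes}, the second contributes $\lesssim\sqrt{\delta/r}\,V/r\le V/(nr)$. The third is bounded by \eqref{eq:zeta}.
\end{proof}

\begin{remark}
Apart from measurability in $\eps$, the proof uses only the property \eqref{eq:sandwich} of the images. The bound therefore survives arbitrary misclassification of the pixels with $|f(z)-\eps|<2\delta$.
\end{remark}

\subsection{The optimal error in the plane}

Let $\mathcal A$ be the class of compact sets $F\subset\R^2$ for which the Minkowski dimension $s$ and the limits $\asC_0(F)$ and $\asC_2(F)$ exist, with $0<\asC_2(F)<\infty$. Define
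\[
\mathcal R_m:=\inf_T\ \sup_{F\in\mathcal A}\ \limsup_{\delta\searrow0}\ \frac{|T_\delta(F)-\asC_0(F)|}{\asC_2(F)},
\]
where $T$ ranges over all $m$-local estimators. The estimator is not told the dimension. The normalization by $\asC_2(F)$ is natural, since $\asC_0$ and $\asC_2$ are both homogeneous of degree $s$.

\begin{theorem}\label{thm:minimax}
For all $m\ge2$ we have $\mathcal R_m\asymp1/m$. The lower bound persists if $\mathcal A$ is restricted to sets which have polyconvex parallel sets, satisfy {\rm(A1)--(A3)}, and have the dimension $s$ of Theorem~\ref{thm:pair}.
\end{theorem}

\begin{proof}
Let $G,G'$ be the sets of Theorem~\ref{thm:pair}. Every $m$-local estimator satisfies $T_{1/N}(G)=T_{1/N}(G')$ for all $N$ coprime to $30$. So, for one of the two sets, the error is at least $\frac12|\sC_0(G)-\sC_0(G')|$ for infinitely many $N$. Since $\sC_2(G)=\sC_2(G')$, the lower bound follows from (iii).

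For the upper bound let $F\in\mathcal A$ and $L:=\frac12|\log\delta|$. Suppose first that $n:=\lfloor m/2\rfloor\ge n_0$. Apply Theorem~\ref{thm:upper} to the dyadic intervals $[r,2r]$ which cover $[\sqrt\delta,1]$. Because $0\le s\le2$, we have $r^{s-2}\vol_2(F_r)\lesssim\int_r^{2r}\eps^{s-3}\vol_2(F_\eps)\,d\eps$. Summation gives
\begin{equation}\label{eq:avg1}
\limsup_{\delta\searrow0}\frac1L\int_{\sqrt\delta}^1\eps^s\bigl|E_n(\tilde F_\eps)-C_0(F_\eps)\bigr|\frac{d\eps}\eps\lesssim\frac{\asC_2(F)}n .
\end{equation}
In the same way, Lemma~\ref{lem:holes} and the bound on $b_0$ give
\begin{equation}\label{eq:avg2}
\limsup_{\delta\searrow0}\frac1L\int_{\sqrt\delta}^1\eps^s|C_0(F_\eps)|\frac{d\eps}\eps\lesssim\asC_2(F).
\end{equation}

Next we estimate $s$. The area $\hat V(\eps):=\delta^2\,\#\tilde F_\eps$ lies between $\vol_2(F_{\eps-4\delta})$ and $\vol_2(F_{\eps+4\delta})$. The function $\eps^{-2}\vol_2(F_\eps)$ is nonincreasing \cite{Kn}. Hence $\hat V(\eps)/\vol_2(F_\eps)\to1$ uniformly on $[\sqrt\delta,1]$. The ratio
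\[
Q(t):=\int_{\delta^{1/2}}^{\delta^{1/4}}\eps^{t-3}\hat V(\eps)\,d\eps\Big/\int_{\delta^{1/4}}^1\eps^{t-3}\hat V(\eps)\,d\eps
\]
decreases strictly from $\infty$ to $0$ as $t$ runs through $\R$. Define $\hat s$ by $Q(\hat s)=1$.

Substitute $\eps=e^{-Lv}$. By the definition of $\asC_2(F)$, the measures $\eps^{s-2}\hat V(\eps)\,dv$ on $[0,1]$ converge weakly to $\asC_2(F)\,dv$. Therefore $Q(s+\tau/L)\to e^{-\tau/2}$ for each $\tau\in\R$. It follows that $L(\hat s-s)\to0$, that is, $\eps^{\hat s-s}\to1$ uniformly on $[\sqrt\delta,1]$.

For small $\delta$, all radii in $[\sqrt\delta,1]$ are admissible, and
\[
T_\delta(F):=\frac1L\int_{\sqrt\delta}^1\eps^{\hat s}E_n(\tilde F_\eps)\frac{d\eps}\eps
\]
defines an $m$-local estimator. By \eqref{eq:avg1} and \eqref{eq:avg2}, replacing $\hat s$ by $s$ changes it by $o(1)$. Then \eqref{eq:avg1} shows that its asymptotic error is $\lesssim\asC_2(F)/m$.

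Finally, \eqref{eq:avg2} implies $|\asC_0(F)|\lesssim\asC_2(F)$. So the estimator $T\equiv0$ suffices for $m<2n_0$.
\end{proof}

\section{Self-similar examples with explicit error}\label{sec:example}

For the usual digital Euler number, the failure can be seen on a single self-similar set, and the limit can be computed. Write $\chi_+$ for the Euler number with $8$-connected black and $4$-connected white pixels, and $\chi_-$ for the opposite convention.

Let $S$ be the planar non-arithmetic carpet, and let $M\ge2$ be an integer. Consider the linear forms $a(x):=x_1-Mx_2$ and $b(x):=(M+1)x_2-x_1$, with Euclidean norms $|a|$ and $|b|$. Let $F$ be any translate of
\[
\{x\in\R^2:(a(x)/|a|,\ b(x)/|b|)\in S\}.
\]
This is a non-arithmetic self-similar set. A hole of $S$ of side $\rho$ becomes a rhombus whose two strip widths equal $\rho$. As in Section~\ref{sec:bounds}, $F$ satisfies (A1)--(A3), and $C_0(F_\eps)=1-\nu(2\eps)$.

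Fix $\eps_0\in(0,1/35)$ and $\theta>0$. Use the radii $\eps_j:=\eps_0e^{-\theta j}$, $j=1,\dots,n$, where $n$ is the largest index with $\eps_n\ge2\delta$. Let $\hat s$ and $\hat\beta$ be the slope and the intercept of the least squares line through the points $(-\log\eps_j,\log|\chi_\pm(\tilde F_{\eps_j})|)$. This is the first method of \cite{SSW} for the single order $k=0$, and $e^{\hat\beta}$ is its estimate of $|\sC_0(F)|$.

\begin{theorem}\label{thm:example}
In this setting, as $\delta\searrow0$,
\[
\hat s\to s\qquad\text{and}\qquad e^{\hat\beta}\to(2M\pm1)\,|\sC_0(F)| .
\]
\end{theorem}

\begin{proof}
Let $\eps\ge2\delta$, let $P$ be the convex hull of $F$, and put $K:=D_\eps+[0,\delta)^2$. As in Lemma~\ref{lem:hit}, $\tilde F_\eps$ arises from $\tilde P_\eps$ by removing the sets $Y_X:=\{z\in\delta\Z^2:z+K\subset X\}$, where $X$ runs through the holes of $F$. If $z'$ is one of the eight neighbours of a pixel $z\in Y_X$, then $z'+K$ meets $z+K\subset X$. So $z'$ lies in $\tilde P_\eps$ and in no other $Y_{X'}$.

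The rows of $\tilde P$ are intervals, and consecutive rows touch at least diagonally. The rows of $D_\eps$ are symmetric intervals. Hence the rows of $\tilde P_\eps$ are intervals and consecutive rows overlap, so that $\chi_\pm(\tilde P_\eps)=1$. The rows of $Y_X$ are intervals too, so $Y_X$ encloses no black pixels. It follows that $1-\chi_\pm(\tilde F_\eps)$ is the total number of components of the sets $Y_X$.

The width of $K$ in any direction lies between $2\eps-3\delta$ and $2\eps+2\delta$. So $Y_X$ is empty if the width $\rho$ of $X$ is at most $2\eps-3\delta$. If $\rho\le2\eps+5\delta$, the number of its pixels is bounded in terms of $M$.

Now let $\rho>2\eps+5\delta$, and work in pixel units. The map $(a,b)$ is a bijection of $\Z^2$. Up to a lattice translation,
\[
Y_X=\{x\in\Z^2:0\le a(x)<A,\ 0\le b(x)<B\}
\]
with integers $A,B\ge3M-1\ge M+2$. Since $a+b=x_2$, row $y$ of this set, for $0\le y\le A+B-2$, is the interval
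\[
My+\max\{0,y-B+1\}\le x_1\le My+\min\{y,A-1\}.
\]
Rows $y$ and $y+1$ are therefore $4$-adjacent if and only if
\[
\min\{y,\ A-1,\ B-2,\ A+B-3-y\}\ge M .
\]
This fails for exactly $2M$ values of $y$. For $8$-adjacency, the right-hand side is $M-1$. So $Y_X$ has $2M+1$ or $2M-1$ components, respectively. Altogether,
\[
0\le1-\chi_\pm(\tilde F_\eps)-(2M\pm1)\,\nu(2\eps+5\delta)\le c_M\bigl(\nu(2\eps-3\delta)-\nu(2\eps+5\delta)\bigr)
\]
with a constant $c_M$.

Recall that $\eps^s\nu(2\eps)\to|\sC_0(F)|>0$. Define $e_j$ by
\[
\log|\chi_\pm(\tilde F_{\eps_j})|=-s\log\eps_j+\log\bigl((2M\pm1)|\sC_0(F)|\bigr)+e_j .
\]
By \eqref{eq:nu} and the choice of $\eps_0$, the $e_j$ are bounded uniformly in $j$ and $\delta$. They tend to zero as $j$ and $n-j$ both tend to infinity. Hence $\sum_j|e_j|=o(n)$. For equally spaced abscissae, the least squares weights are $O(n^{-2})$ for the slope and $O(n^{-1})$ for the intercept. Both limits follow.
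\end{proof}

Thus acute angles, which are blamed in \cite{SSW} for the poor estimate on the supergasket, can cause an error of any size that persists as the resolution increases. The estimated dimension converges to the correct value and gives no warning.

\section{Summary and outlook}\label{sec:outlook}

Configuration counts in a fixed window, taken at all admissible radii, do not allow consistent estimation of any fractal curvature of order $k\le d-2$ on the classes of sets considered in \cite{SSW}. The information is lost in the measurement step, so no later statistical treatment can restore it. In the plane, the unavoidable worst-case error is of order $1/m$ times the average Minkowski content, and the rectangle formula \eqref{eq:En} attains this order. The lower bounds do not apply to methods that use more than the histograms, such as computing the exact Euler characteristic of a union of discs centred at the black pixels.

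Three questions remain open. The sets $G$ and $G'$ are adapted to the axes of the grid, and we have not determined the optimal error for a randomly rotated grid. We do not know whether two strictly self-similar sets can have equal histograms and different fractal curvatures. Finally, for $d\ge3$ we have proved only the lower bound of order $1/m$, which need not be sharp there.

\end{document}
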